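# The Worst-Case Size of ROBDDs for Troubleshooting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief updating in a troubleshooting model can be carried out in an ROBDD for its deterministic kernel, at a cost governed by the size of the diagram. For $n$ system variables, $m$ cause variables and a single fault, Nielsen, Wuillemin, Jensen and Kjærulff bounded this size by $O(n^2+m^2)$. We prove that the worst-case size under the best variable ordering is $\Theta(nm+n\log n)$, and that it is asymptotic to $nm+\frac12\min\{n,m\}^2$ when $n$ and $m/\log n$ grow. We also determine the worst-case order for every fixed number of simultaneous faults among the causes and among the subsystems. For $k$ faulty causes, we replace the earlier bound, which is exponential in $k$, by $O(n^2+knm)$, and we show that the linear dependence on $k$ is necessary.

## 1 INTRODUCTION

A Bayesian network for troubleshooting describes how a device is divided into subsystems and which causes can make each subsystem fail. These relations are logical. [Nielsen et al., 2000] collects them in a Boolean function, the *kernel*, and performs inference by counting in a reduced ordered binary decision diagram (ROBDD) [Bryant, 1986].

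The method rests on a size bound, Theorem 2 of that paper. With $n$ system variables, $m$ causes and a single fault, testing the systems from the top down and the causes last gives $O(n^2+m^2)$ nodes. For $k$ faulty causes the paper gives $O(n^2+m\binom mk)$, and it leaves open the problem of finding a practical bound for multiple faults. It contains no lower bounds.

We know of no later improvement of these estimates, and general results do not settle the matter. [Torasso and Torta, 2006] bounds the cost of diagnosis in terms of the size of a given diagram. [Bollig and Wegener, 2000] studies the worst case over all functions with a given number of satisfying configurations, but the usual bound in terms of this number is only cubic for our kernels. Linear bounds are available for bounded pathwidth (see e.g. [Kučera and Martinek, 2026]), whereas the arcs from causes to subsystems may form any bipartite graph.

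In this paper we find the true worst case. Let $W_{r,k}(n,m)$ be the largest size that a kernel can have under its best ordering, when $k$ causes and at most $r$ indivisible subsystems fail together. For a single fault we prove
$$W_{1,1}(n,m)=\Theta(nm+n\log n),$$
and we obtain the leading constant when $n$ and $m/\log n$ tend to infinity. So the quadratic bound has the right order when $n$ and $m$ are comparable, and only then. For fixed $k$ and $r$ we prove
$$W_{1,k}(n,m)=\Theta\big(n\log n+(n+m)\min\{n,m^k\}\big),$$
$$W_{r,k}(n,m)=\Theta\big(\min\{n^r(n+m),\ m^k(m+n\log n)\}\big)\qquad(r\ge2).$$
We also allow $k$ to grow. For example, $W_{1,k}(n,n)=\Theta(kn^2)$ uniformly for $k\le n/2$, where the earlier bound is $O(n\binom nk)$.

Section 2 shows by an example why a new ordering is needed. Sections 3 and 4 describe the kernels and how the nodes of their ROBDDs are counted. In section 5 we prove the upper bounds, and in section 6 we match them for a fixed number of faults. Section 7 gives the constant for a single fault, and section 8 treats a growing number of faults.

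## 2 A MOTIVATING EXAMPLE

Let a device consist of $\lambda=2^m-1$ indivisible subsystems, one for each nonempty set of causes. Each subsystem can be made to fail by exactly the causes in its set. Assume a single fault.

Suppose that the causes are tested last. After $i$ subsystems have been tested, the diagram must remember which of them was faulty, since each admits different causes. Every ordering allowed by the theorem of [Nielsen et al., 2000] therefore needs at least $\lambda(\lambda+1)/2$ nodes.

Now test the causes first and the device itself last. The diagram remembers the cause until it meets the faulty subsystem, and then forgets it. Each layer has at most $m+2$ nodes. For $m=10$ this gives fewer than 12,500 nodes instead of more than 520,000.

In a deeper hierarchy the diagram must also keep track of a position in the hierarchy. We shall test every subsystem *before* the system it belongs to. With a single fault, the cause is then forgotten by the time a position has to be remembered, so the two costs are added rather than multiplied.

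## 3 TROUBLESHOOTING KERNELS

We recall the part of the model of [Nielsen et al., 2000] that determines the kernel. The *system variables* form a directed acyclic graph in which every variable has a path to the problem defining variable $S$. An arc $T'\to T$ means that $T'$ is a *part* of $T$, and a system variable without parts is a *leaf*. Each *cause variable* $C$ has arcs to a nonempty set $\mathcal S_C$ of system variables, and we call it *adjacent* to these. Action variables do not enter the kernel.

We write a configuration as $(X,K)$, where $X$ is the set of faulty system variables and $K$ is the set of faulty causes. Put
$$N(X)=\{C:\ |\mathcal S_C\cap X|=1\}.$$
The single fault kernel (section 6 and Example 1 of that paper) imposes three conditions.

- **(F)** A faulty non-leaf has exactly one faulty part, and a non-faulty one has none.
- **(G)** $K\subseteq N(X)$.
- **(M)** $|K|=1$ if $S\in X$, and $K=\emptyset$ otherwise.

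Call a leaf $\ell$ *live* if it has exactly one directed path to $S$, and let $P(\ell)$ be the set of variables on this path.

**Lemma 1.** The sets satisfying (F) are $\emptyset$ and the sets $P(\ell)$ with $\ell$ live.

*Proof.* Let $X\neq\emptyset$ satisfy (F). Then $X$ is closed under successors, so $S\in X$. Following faulty parts from $S$ gives a path $P$ ending in a leaf $\ell$. Every path from a member of $X$ to $S$ stays in $X$, and hence follows $P$ when read backwards. Thus $\ell$ is live and $X=P(\ell)$.

Conversely, let $\ell$ be live. Every variable in $P(\ell)\setminus\{S\}$ has only one successor, since a second one would give a second path to $S$. So $P(\ell)$ satisfies (F). □

The paths $P(\ell)$ therefore form a tree $\mathcal T$ with root $S$, in which the children of a node are among its parts. System variables outside $\mathcal T$ are called *dead*. For a set $R$ of live leaves put $P(R)=\bigcup_{\ell\in R}P(\ell)$.

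**Definition 1.** The kernel $B_{r,k}$ is true on $(\emptyset,\emptyset)$ and on the configurations $(P(R),K)$ with
$$1\le|R|\le r,\qquad |K|=k,\qquad K\subseteq N(P(R)).$$
It is false elsewhere.

By Lemma 1, $B_{1,1}$ is the single fault kernel, and $B_{1,k}$ is the extension to $k$ faulty causes in section 8 of [Nielsen et al., 2000]. Multiple faults among the systems are mentioned there without a formal definition, and $B_{r,k}$ is our formalization. That section also considers $1\le|K|\le k$ in place of $|K|=k$. All our statements and proofs hold for both versions.

## 4 ROBDDS AND CUTS

Fix an ordering of the variables. A *cut* divides it into an initial segment of *read* variables and a final segment of *unread* variables. Fixing the read variables leaves a *subfunction*, and we say that a configuration *leads to* the subfunction given by its read part. The *width* $w_t$ is the number of nonzero subfunctions at the cut with $t$ read variables.

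We use two standard facts (see [Wegener, 2000]).

- The nodes of the ROBDD correspond bijectively to the distinct subfunctions over all cuts, regarded as functions of all the variables. A non-terminal node is labeled by the first variable on which its subfunction depends.
- If two satisfying configurations lead to the same subfunction at a cut, then exchanging their unread parts gives two satisfying configurations. We call this the *exchange property*.

The *size* of an ROBDD is its number of nodes other than the terminal 0.

**Lemma 2.** The size $Z$ of an ROBDD for $B_{r,k}$ satisfies $Z\le\sum_t w_t\le(r+k+1)Z$. If $r=k=1$, then $Z=\sum_t w_t$.

*Proof.* The first inequality is immediate. Suppose that a nonzero subfunction occurs at cuts $t<t'$. It does not depend on the $t'-t$ variables between them, so these can be changed freely in some satisfying configuration. None of them is a non-leaf system variable, as those are determined by the leaves. Setting them all to 1 shows that $t'-t\le r+k$, which gives the second inequality. For $r=k=1$ no two satisfying configurations differ in exactly one variable, so no nonzero subfunction occurs at two cuts. □

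**Definition 2.** For $n\ge2$ and $m\ge k$, $W_{r,k}(n,m)$ is the maximum, over all models with at most $n$ system variables and exactly $m$ causes, of the minimum size of an ROBDD for $B_{r,k}$ over all orderings.

Throughout, $\log$ has base 2.

## 5 TWO ORDERINGS

List $\mathcal T$ in postorder, so that each node follows its descendants, and visit a child with a largest subtree first. This device is classical in register allocation [Sethi and Ullman, 1970]. Depth-first orderings for decision diagrams are studied in [Sauerhoff et al., 1996] and [Mendonça et al., 2008]. We use the list in two orderings.

- *Systems first:* the dead variables, then $\mathcal T$, then the causes.
- *Causes first:* the dead variables, then the causes, then $\mathcal T$.

**Theorem 1.** For every model with at most $n$ system variables and $m$ causes, the size of the ROBDD for $B_{r,k}$ is

(a) $O(n^r(n+km))$ with systems first;

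(b) $O\big((n+m)m^k+(1+(r-1)2^km^k)\,n\log n\big)$ with causes first.

The constants are absolute. For $r=k=1$ the better of the two orderings has size at most
$$nm+\tfrac12\min\{n,m\}^2+O(m+n\log n).\tag{1}$$

*Proof.* By Lemma 2 it suffices to add up the widths. The width is 1 while only dead variables are read, and at the last cut. In both orderings the descendants of a read node are read. In a satisfying configuration, the read part of $X$ is therefore determined by the set $R^-$ of faulty read leaves.

(a) When $i$ system variables and no causes are read, there are at most $1+i^r$ choices of $R^-$. At later cuts the subfunction is determined by $X$ and the number of faulty read causes, so the width is at most $1+(k+1)n^r$. This proves (a).

For $r=k=1$ these later cuts have width at most $n+1$: if $X=\emptyset$ or a faulty cause has been read, all unread variables must be 0. The size is then at most $nm+n^2/2+O(n+m)$.

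(b) When $j$ causes and no nodes of $\mathcal T$ are read, the width is at most $1+j^k$. Now consider a cut whose next variable is $v\in\mathcal T$. Call an unread node *open* if it has a read child.

The subtree of an open node $u$ is an interval of the ordering that meets both sides of the cut, so it contains $v$. If $u\ne v$, the child of $u$ on the path to $v$ is unread and so is not the first child. Its subtree thus has less than half the size of the subtree of $u$. Hence the open nodes lie on one path, and there are at most $1+\log n$ of them.

Consider a configuration of the read variables with a nonzero subfunction, and let $K$ be its set of faulty causes. If $R^-=\emptyset$, the configuration is determined by $K$. This gives at most $1+m^k$ subfunctions.

If $R^-\neq\emptyset$, the first unread node above each leaf of $R^-$ is open. So the unread part of $P(R^-)$ is the path $Q_u$ from some open node $u$ to $S$. For $C\in K$, let $e_C\in\{0,1\}$ be the number of faulty read variables adjacent to $C$. The satisfying completions are the sets $Q_u\cup P(R^+)$, where $R^+$ consists of at most $r-|R^-|$ unread leaves and
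$$e_C+\big|\mathcal S_C\cap(Q_u\cup P(R^+))\big|=1\qquad\text{for all }C\in K.$$
The subfunction is thus determined by $u$, $|R^-|$, $K$ and the bits $e_C$. If $|R^-|=r$, the only completion is $Q_u$, and $u$ alone determines the subfunction. The width is therefore at most
$$1+m^k+(1+\log n)\big(1+(r-1)2^km^k\big),$$
which proves (b).

For $r=k=1$ the widths add up to at most $nm+m^2/2+O(m+n\log n)$. Together with the estimate in (a), this gives (1). □

[Nielsen et al., 2000] reads the counts for all causes from the bottom layers of the diagram, but placing the causes there is not essential. For a single fault, no path to the terminal 1 skips a variable. Delete the arcs that contradict the evidence, and count for each node the paths from the root and the paths to the terminal. The number of configurations with $C$ faulty is the sum, over the 1-arcs leaving the nodes for $C$, of the first count at the tail times the second count at the head. Two passes thus give all the counts in linear time, as in [Darwiche, 2000].

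## 6 A FIXED NUMBER OF FAULTS

We now show that no ordering improves on Theorem 1 in the worst case, however it interleaves systems and causes. We need one tool for the arcs from the causes and one for the hierarchy.

### 6.1 Rich matrices

**Definition 3.** Let $0<\eta<1$ and $s\ge1$, and put $\tau=\lceil2^{s+1}/\eta\rceil$ and $z=s\tau$. A 0/1 matrix is *$(\eta,s)$-rich* if the following holds for every set $Y$ containing at least an $\eta$-fraction of the rows. One can discard at most $z$ columns so that, on any $s$ or fewer of the remaining columns, every 0/1 pattern occurs in a row of $Y$.

**Lemma 3.** A uniformly random $a\times b$ matrix fails to be $(\eta,s)$-rich with probability at most $(2b)^z2^{-a}$.

*Proof.* If $Y$ violates the condition, we can greedily choose $\tau$ disjoint nonempty sets of at most $s$ columns, each with a pattern that is missing from $Y$. There are at most $(2b)^z$ choices of sets and patterns. For a fixed choice, a row avoids all the patterns with probability at most $(1-2^{-s})^\tau\le e^{-2/\eta}$. So at least $\eta a$ rows avoid them with probability at most $2^ae^{-2a}\le2^{-a}$. □

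### 6.2 Cuts in a tree

Let $h\ge2$ and $D=8^h$. Take a complete 8-ary tree of depth $h$, and give each of its $D$ bottom nodes a *block* of $D$ leaves as children. The resulting hierarchy $\mathcal H_h$ has $\lambda=D^2$ leaves and at most $2\lambda$ nodes. A node is on *level* $j$ if it has $D_j=8^jD$ leaves below it.

The next proof finds crossings of a cut from the digits of the number of read leaves. This idea is used for the isoperimetric profile of the binary tree in [Hrubeš and Yehudayoff, 2016].

**Lemma 4.** There are integers $0\le g(x)<h$ with
$$\sum_{\lambda/4\le x<3\lambda/4}g(x)\ge(h-1)\lambda/4$$
such that the following holds for every kernel on $\mathcal H_h$ and every cut with $x$ read leaves. One can *reserve* fewer than $D/8$ blocks and choose $g(x)$ *marker* leaves in them with this property: if two satisfying configurations each have exactly one faulty leaf in the reserved blocks, and these leaves are different markers, then the configurations lead to different subfunctions.

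*Proof.* Call $j\in\{0,\dots,h-2\}$ *good* if $D_j/4\le (x\bmod D_j)<3D_j/4$, and let $g(x)$ be the number of good levels. As $D_j$ divides $\lambda/4$, each level is good for half of the values of $x$ in the sum. This gives the inequality.

We choose one node on each good level, from the bottom up. When level $j$ is reached, fewer than $D_j/7$ leaves lie below the nodes already chosen. Call the other leaves *fresh*. Some node on level $j$ has both a read and an unread fresh leaf below it. Otherwise the set of read leaves would differ from a union of leaf sets of level $j$ nodes in fewer than $D_j/7$ elements. Then $x$ would be within $D_j/7$ of a multiple of $D_j$, although $j$ is good.

Take such a node as the next chosen node $v_i$. Let the marker $\ell_i$ be a fresh leaf below $v_i$ on the side of the cut opposite to $v_i$. Reserve all blocks below the chosen nodes. Their number is at most $\sum_{j\le h-2}8^j<D/8$.

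Consider configurations as in the statement, with markers $\ell_i$ and $\ell_{i'}$, where $i<i'$. In the first, $\ell_i$ is faulty. In the second, $v_i$ is not faulty, since $\ell_{i'}$ is not below $v_i$. One of the two exchanged configurations has a faulty leaf $\ell_i$ below a non-faulty node $v_i$, so it is not satisfying. □

### 6.3 The exact order

**Theorem 2.** Fix $r$ and $k$. For all $n\ge2$ and $m\ge k$,
$$W_{r,k}(n,m)=\begin{cases}\Theta\big(n\log n+(n+m)\min\{n,m^k\}\big)&\text{if }r=1,\\[2pt] \Theta\big(\min\{n^r(n+m),\ m^k(m+n\log n)\}\big)&\text{if }r\ge2.\end{cases}$$
In particular, $W_{1,1}(n,m)=\Theta(nm+n\log n)$.

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds it suffices, by Lemma 2, to bound $\sum_tw_t$ for an arbitrary ordering. If $n$ is bounded, the claim is $\Omega(m)$, which holds because every width is positive. So let $n$ be large, and use $\mathcal H_h$ with the largest $h$ for which $2\cdot64^h\le n$. Then $\lambda=\Theta(n)$ and $h=\Theta(\log n)$.

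First let every cause be adjacent to every leaf. Each marker is then the only faulty leaf of some satisfying configuration, so Lemma 4 gives
$$W_{r,k}(n,m)=\Omega(n\log n).\tag{2}$$
This settles the case of bounded $m$. From now on both $n$ and $m$ are large.

*The model.* Let $p$ be the largest power of two not exceeding $\min\{\lambda,m^k\}$, and put
$$q=\min\{m,\lambda^r\},\qquad p'=\min\{p,D\},\qquad s=2r+k.$$
Divide the rows of a $p\times q$ matrix into *bands* of $p'$ consecutive rows. We require that every band is $(\frac18,s)$-rich, that the transpose of the whole matrix is $(\frac18,s)$-rich, and that no row or column is zero. By Lemma 3, a random matrix fails with probability at most
$$p(2q)^z2^{-p'}+(2p)^z2^{-q}+p2^{-q}+q2^{-p}.$$
We have $p\le q^k$, $q\le(2p)^r$ and $p'\ge\sqrt p$, so this tends to 0 as $\min\{n,m\}$ grows. Fix a matrix that meets the requirements.

Assign rows to the leaves cyclically from left to right, and assign columns to the causes cyclically. We call the assigned row or column the *type* of the variable. A cause is adjacent to a leaf if the corresponding entry is 1, and it is adjacent to no other node. Each block contains the types of one band equally often, and each leaf type occurs $\lambda/p$ times in all. Each cause type occurs at most $2m/q$ times.

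We distinguish two kinds of cuts.

- *Kind I:* at least $\lambda/4$ leaves are read and at least $m/4$ causes are unread.
- *Kind II:* at least $\lambda/4$ leaves are unread and at least $m/4$ causes are read.

If one side of a cut contains at least $\lambda/4$ leaves, then at least $D/8$ blocks have at least $D/8$ leaves on that side. When Lemma 4 is applied, one of these blocks is not reserved.

*Step 1: a cut of kind I has width $\Omega(p^r)$.* The unread causes have at least $q/8$ types. After discarding at most $z$ leaf types, we can therefore prescribe the adjacency of an unread cause to any $s$ of the remaining types. Choose a set $L$ of at least $p/4-z$ read leaves with distinct remaining types.

For an $r$-subset $R$ of $L$, set the read variables according to $(P(R),\emptyset)$. Prescribing exactly one neighbour in $R$, and any pattern on $k$ further types, shows that $N(P(R))$ contains at least $2^k\ge k$ unread causes. So the subfunction is nonzero.

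Let $R'\ne R$ be another $r$-subset. Some unread cause $C$ has exactly one neighbour in $R$ and none in $R'$. There is a satisfying completion for $R$ in which $C$ is faulty, and it is not a satisfying completion for $R'$. Hence the $\binom{|L|}r$ subfunctions are distinct.

*Step 2: a cut of kind II has width $\Omega(q^k)$.* Let $Y$ be the set of unread leaves in a block with at least $D/8$ unread leaves. They have at least $p'/8$ types, all in one band. After discarding at most $z$ cause types, we can prescribe the adjacency of a leaf in $Y$ to any $s$ of the remaining types. Choose a set $A$ of at least $q/8-z$ read causes with distinct remaining types.

For a $k$-subset $K$ of $A$, the read part of $(P(y),K)$ is the same for all $y\in Y$. If $K'\neq K$ is another $k$-subset, some $y\in Y$ is adjacent to all of $K$ but not to all of $K'$. So these read parts give $\binom{|A|}k$ distinct nonzero subfunctions.

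Both $p^r$ and $q^k$ are $\Omega(\min\{n^r,m^k\})$. A cut with at least a quarter of the leaves on each side is of kind I or II, and so is a cut with at least a quarter of the causes on each side. There are $\Omega(n+m)$ such cuts, and hence
$$W_{r,k}(n,m)=\Omega\big((n+m)\min\{n^r,m^k\}\big).\tag{3}$$
For $r=1$, (2) and (3) complete the proof.

*Step 3: a second faulty leaf.* Let $r\ge2$, and consider a cut with $x$ read leaves, where $\lambda/4\le x<3\lambda/4$. Apply Lemma 4. We use sets $X=P(\{\ell,y\})$, where $\ell$ is a marker and $y$ lies in an unreserved block. Here $N(X)$ consists of the causes adjacent to exactly one of $\ell$ and $y$. By Lemma 4, the numbers of subfunctions obtained for different markers may be added.

If the cut is of kind II, repeat Step 2 with an unreserved block and with $P(\{\ell,y\})$ in place of $P(y)$. For fixed $\ell$, prescribing whether a cause lies in $N(X)$ amounts to prescribing its adjacency to $y$, so the argument is unchanged. The width is $\Omega(g(x)q^k)$.

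If the cut is of kind I, take an unreserved block with at least $D/8$ read leaves. Among these choose at least $p'/8-z$ leaves $y$ with distinct types not discarded in Step 1. Any two of them differ in their adjacency to at least $2^{k+1}\ge2k$ unread causes, as is seen by varying the pattern on $k$ further types.

For fixed $\ell$, let $N_y$ be the set of unread causes in $N(P(\{\ell,y\}))$. Any two of these sets differ in at least $2k$ elements, so all but at most one have at least $k$ elements. Distinct sets of size at least $k$ have distinct nonempty families of $k$-subsets. The unread part of $P(\{\ell,y\})$ does not depend on $y$. Hence the read parts of the configurations $(P(\{\ell,y\}),\emptyset)$ give $\Omega(p')$ distinct nonzero subfunctions, each with a satisfying completion whose faulty leaves are $\ell$ and $y$. Together with Step 1, the width is $\Omega(p^r+g(x)p')$.

For both kinds the width is
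$$\Omega\Big(\frac{g(x)}h\min\{n^r,\ m^kh\}\Big).$$
For kind II this holds because $q=m$ or $q=\lambda^r$. For kind I it is clear if $p=\lambda$. Otherwise $p>m^k/2$, and either $p'=p$, or $p>D$ and $p^r\ge pD\ge ph$. Taking one cut for each $x$ and summing, we obtain
$$W_{r,k}(n,m)=\Omega\big(n\min\{n^r,\ m^k\log n\}\big).\tag{4}$$

*Step 4: combining the bounds for $r\ge2$.* If $m^k\ge n^r$, then (3) gives $\Omega(n^r(n+m))$. If $m^k\log n\le n^r$, then (3) and (4) give $\Omega(m^k(m+n\log n))$.

In the remaining case $m^k<n^r<m^k\log n$, and the two bounds give $\Omega(n^{r+1}+m^{k+1})$. If $m\le n$, this is $\Omega(n^r(n+m))$. If $m>n$, then $r>k$, so $m^k>n^{k+1}/\log n$ and $m=\Omega(n\log n)$. The bound is then $\Omega(m^k(m+n\log n))$. □

## 7 THE CONSTANT FOR A SINGLE FAULT

For a single fault, the orderings of section 5 attain even the best leading constant. The hard models are *stars*, in which all system variables other than $S$ are leaves.

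**Theorem 3.** If $n\to\infty$ and $m/\log n\to\infty$, then
$$W_{1,1}(n,m)=(1+o(1))\big(nm+\tfrac12\min\{n,m\}^2\big).$$

*Proof.* The upper bound is (1). For the lower bound take a star with $n-1$ leaves, with causes adjacent only to leaves. Apart from $(\emptyset,\emptyset)$, a satisfying configuration makes $S$, one leaf and one adjacent cause faulty. So the two *classes* of variables, leaves and causes, play symmetric roles. Let their sizes be $a\le b$, and note that $a\to\infty$.

Fix $0<\eta<1/4$ and put $q=\min\{b,a^2\}$. By Lemma 3, for large $a$ there is an $a\times q$ matrix without zero rows or columns such that both it and its transpose are $(\eta/2,2)$-rich. The rows are the types of the smaller class. The columns are assigned cyclically to the larger class, and the entries define adjacency. An $\eta$-fraction of either class contains at least an $\eta/2$-fraction of its types.

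Fix an ordering and a cut, and let $y$ be a read variable in one of the classes. Make $y$ faulty, make $S$ faulty if it is read, and set the other read variables to 0. The satisfying completions correspond to the unread neighbours of $y$. Richness gives:

(∗) If at least an $\eta$-fraction of one class is unread, and the read variables of the other class have $j$ types, then these variables give at least $j-z$ distinct nonzero subfunctions.

If (∗) applies to both classes, the two contributions may be added, since their completions use different classes.

Call the first $a'=\lfloor(1-\eta)a\rfloor$ variables of the smaller class and the first $b'=\lfloor(1-\eta)b\rfloor$ variables of the larger class *early*. As long as an early variable is unread, at least an $\eta$-fraction of its class is unread.

Suppose that $b\le a^2$, so that all variables in a class have distinct types. Apply (∗) at the cuts immediately before early variables. Apart from the loss of $z$ per application, each pair of early variables from different classes contributes 1, at the cut before the later of the two. Next consider the class whose early variables are exhausted first. At the cut before each of these, the other class still has an unread early variable, so (∗) applies to both classes. Each pair of early variables within this class therefore contributes 1 as well. Thus
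$$\sum_tw_t\ge a'b'+\binom{a'}2-2z(a+b).$$

Suppose instead that $b>a^2$. At least $(1-2\eta)b-2$ cuts have an $\eta$-fraction of the larger class on each side. Consider such a cut. If an $\eta$-fraction of the smaller class is unread, (∗) gives width at least $\eta a^2/2-z$, which exceeds $a$ for large $a$. Otherwise (∗) gives width at least $(1-\eta)a-z$. In this case we also have $a^2=o(ab)$.

In both cases Lemma 2 shows that the size is at least $(1-3\eta-o(1))(ab+a^2/2)$. Since $\eta$ is arbitrary, the theorem follows. □

## 8 A GROWING NUMBER OF FAULTS

The constants in Theorem 2 depend on $k$. Theorem 1(a), however, gives $O(n^2+knm)$ for $B_{1,k}$ with an absolute constant. We now show that this dependence on $k$ is correct. The proof uses the rectangle covering method of communication complexity [Kushilevitz and Nisan, 1997].

**Theorem 4.** Fix $0<\varepsilon\le1$. For all $n\ge2$, $m\ge n^\varepsilon$ and $1\le k\le m/2$,
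$$W_{1,k}(n,m)=\Theta\big(n\min\{n+km,\ m^k\}\big),$$
where the constants depend only on $\varepsilon$.

*Proof.* For $m\le n$ the upper bound follows from the two parts of Theorem 1, since $\log n=O(m)$. For $m>n$ it follows from part (a), since $km\le m^k$.

Put $d=\lceil2/\varepsilon\rceil$. For $k<50d$ the lower bound follows from Theorem 2. So let $k\ge50d$, which implies $m\ge100d\ge200$. We prove the lower bound $\Omega(n^2+knm)$.

*The model.* We use a star containing a set $\Lambda$ of $\lambda=\Theta(n)$ leaves with two properties.

(i) For every set $A$ of causes, all but at most $\lambda/16$ leaves of $\Lambda$ have at least $\frac34|A|-m/100$ neighbours in $A$.

(ii) If every leaf in $T\subseteq\Lambda$ is adjacent to every cause in $U$, then $|T||U|^d\le12m^d$.

For bounded $n$, a single leaf adjacent to all causes will do. For large $n$ take $\lambda=n-2$, and make each cause adjacent to each leaf of $\Lambda$ independently with probability $3/4$. One further leaf is adjacent to all causes, so that every cause has a successor.

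By Hoeffding's inequality, a given leaf has too few neighbours in a given set $A$ with probability at most $e^{-m/5000}$. So (i) fails with probability at most $2^{m+\lambda}e^{-\lambda m/80000}=o(1)$.

For (ii), let $b\ge12\ln\lambda$ and $a\ge12\ln(em/b)$. A completely adjacent pair with $|T|=a$ and $|U|=b$ exists with probability at most
$$\lambda^a(em/b)^b(3/4)^{ab}\le e^{-ab/12}.$$
The sum of these bounds over $a\ge12$ and $b\ge12\ln\lambda$ is $o(1)$. So with high probability every completely adjacent pair has $b<12\ln\lambda$ or $a<12\ln(em/b)$. In the first case $ab^d\le n^2\le m^d$ for large $n$. In the second case $a(b/m)^d\le12(b/m)\ln(em/b)\le12$. Thus a model with (i) and (ii) exists.

*One cut.* Fix an ordering. Suppose that one side of a cut contains a set $Y\subseteq\Lambda$ of at least $\lambda/4$ leaves, and that the other side contains at least $m/4$ causes. Let $A$ be the set of causes on the side opposite to $Y$, and let $A'$ be the set of causes on the same side as $Y$. If the first unread variable is a cause, remove it from these sets. Put
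$$\alpha=\lceil\tfrac34|A|-m/100\rceil,\qquad\beta=\max\{0,\lceil\tfrac34|A'|-m/100\rceil\}.$$
Then $\alpha\ge m/6$ and $\alpha+\beta\ge0.7m$. By (i), at least $\lambda/8$ leaves of $Y$ have at least $\alpha$ neighbours in $A$ and at least $\beta$ in $A'$. Call these leaves *typical*.

Let $J$ be the set of integers $j$ with $\max\{d,k-\beta\}\le j\le\min\{k,\alpha\}$. Each of $k-d$, $\alpha-d$ and $\alpha+\beta-k$ is at least $k/4$, so
$$|J|\ge1+\min\{\beta,k/4\}.$$

For $j\in J$, consider the satisfying configurations $(P(y),K)$ with $y\in Y$, $|K\cap A|=j$ and $|K\cap A'|=k-j$. Such a configuration *covers* the pair $(y,E)$ for each $d$-subset $E$ of $K\cap A$. If $y$ is typical, every $d$-set of its neighbours in $A$ is covered together with $y$. So at least $\frac\lambda8\binom\alpha d=\Omega(\lambda m^d)$ pairs are covered.

Take those of the configurations that lead to one given subfunction. Let $T$ be the set of their leaves, and let $U$ be the union of their sets $K\cap A$. By the exchange property, every leaf in $T$ is adjacent to every cause in $U$. By (ii), these configurations cover at most $12m^d$ pairs. Each $j\in J$ therefore gives $\Omega(\lambda)$ subfunctions.

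Different values of $j$ give different subfunctions, since an exchange would produce more than $k$ faulty causes. Moreover, all these subfunctions depend on the first unread variable. Changing it in one of our configurations produces either $k+1$ faulty causes, or one or three faulty system variables, and neither is allowed in a star. Hence $\Omega(\lambda|J|)$ nodes are labeled by this variable.

*All cuts.* There are $\Omega(m)$ cuts with at least $m/4$ causes on each side. For each of them, one side contains at least half of $\Lambda$, and $\beta\ge m/6\ge k/4$. These cuts give $\Omega(\lambda km)$ nodes, which suffices for bounded $n$. For large $n$ there are also $\Omega(\lambda)$ cuts with at least $\lambda/4$ leaves of $\Lambda$ on each side. For each of them, one side contains at least half of the causes. These cuts give $\Omega(\lambda^2)$ nodes. □

## 9 CONCLUSION

We have determined how large the ROBDD of a troubleshooting kernel must be in the worst case. For a single fault the order is $nm+n\log n$, and the leading constant is known when $n$ and $m/\log n$ grow. For every fixed number of faults, the better of two explicit orderings attains the optimal worst-case order. With a single faulty path and $k$ faulty causes, the size is $O(n^2+knm)$. This supplies the bound for multiple faulty causes that was left open in [Nielsen et al., 2000].

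These are worst-case statements, and a particular model may admit a much smaller diagram. Our upper bounds hold for all values of the parameters. We have not matched them when $r$ grows, or when $k$ grows and either $m=n^{o(1)}$ or $k>m/2$.
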